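# Blind balls of the feedback optimality condition of order "infinity" in single-input problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many controls can pass the feedback necessary optimality condition of Pogodaev and Staritsyn in control-affine problems with one input $|u|\le1$. For every $r<1/3$, we construct a smooth convex problem for an ordinary system in which all controls with $\|u\|_\infty\le r$ satisfy this condition, while none of them satisfies Pontryagin's principle. The constant $1/3$ is sharp among smooth ordinary problems whose sliding modes are of first order. If the data are analytic in the state and the cost is nonconstant, the controls that pass are nowhere dense. This last property is lost in the space of probability measures. For linear ensembles with a quadratic terminal cost, the sharp threshold is again $1/3$, now with data analytic in the state. For every $r<1/5$, there is such an ensemble in which the whole ball of radius $r$ survives any number of primal and dual iterations of the test. The associated descent method then cycles from every non-optimal control of the ball.

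**Keywords:** Optimal control, Feedback optimality conditions, Exact increment formulas, Sliding modes, Ensemble control

## 1 Introduction

The value of a necessary optimality condition lies in the controls it discards. Pogodaev and Staritsyn [1] derive, from an exact formula for the cost increment, a feedback condition of order "infinity". They place it between Pontryagin's Maximum Principle (PMP) and Dynamic Programming, and describe it as strictly stronger than the PMP [1, §4.2.6], since it rejects some non-optimal Pontryagin extremals.

This invites three improvements. The feedback condition might imply the PMP, and so be sufficient in convex problems. Failing that, its iterates might do so. At least, the non-extremal controls that pass it might always be exceptional.

We show that all three statements are false, and we measure the failure by a sharp constant. The necessity theorems of [1] are not affected.

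### 1.1 Circle of ideas

Consider the problem
$$
\text{minimize }\ \mathcal I[u]\doteq\ell(x(T)),\qquad \dot x=f_t(x)+u\,g_t(x),\quad x(0)=\mathrm x_0,\quad |u|\le1. \tag{$P$}
$$
The increment formula of [1] reads
$$
\mathcal I[u]-\mathcal I[v]=\int_0^T(u-v)\,\sigma_t(u,v)\,dt,
$$
where $\sigma_t(u,v)$ is the switching function of the control that follows $u$ before $t$ and $v$ after $t$. To test $v$, one closes the loop $u=-\operatorname{sign}\sigma_t(u,v)$. The test is passed if no solution $u$ of this loop lowers the cost.

The loop is a relay system, so it can slide along $\sigma=0$. While it slides, the control changes and the cost does not. If sliding starts at $t=0$ and never saturates the constraint, the test is passed, however far $\sigma_t(v,v)$ is from zero. We call a ball $\{\|v\|_\infty\le r\}$ *blind* if all its elements pass the test.

The number $1/3$ comes from the following balance. To keep $\sigma_t$ at zero, the correction $u-v$ on $[0,t]$ must offset both the past and the future of $v$. In the worst case this takes an amplitude $2r$, while only $1-r$ is available.

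The main difficulty is the initial moment, when there is no past to correct. In finite dimension, this always leaves one nontrivial scalar equation that an interior control must satisfy in order to pass. For an ensemble, the correction can draw on infinitely many modes, and no equation need remain.

### 1.2 Organization of the paper. Contribution and novelty

All results concern one input taking values in $[-1,1]$. Section 2 treats smooth ordinary systems, and Section 3 treats continuity equations. Two technical proofs are placed in Appendix A.

1. For each $r<1/3$, a smooth convex problem has a blind ball of radius $r$ that contains no Pontryagin extremal (Theorem 2.6).
2. If sliding modes are of first order, the ball of radius $1/3$ is never blind (Theorem 2.10).
3. If the cost is nonconstant, some control fails the test. If the data are also analytic in the state, the controls that pass are nowhere dense (Theorem 2.8).
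4. Linear ensembles with a quadratic terminal cost, analytic in the state, have blind balls of every radius $r<1/3$. For $r<1/5$, the ball can stay blind under all primal and dual iterations (Theorem 3.1). In this class, radius $1/3$ forces a constant cost (Theorem 3.2).

The phenomenon also occurs for the harmonic oscillator, where a global *maximizer* passes every iteration of the test (Proposition 2.5).

The closest work is [1], with its predecessor [2] and sequel [3]. The last of these leaves a full convergence analysis of the descent method open. Methods of this type go back to Krotov and Feldman [4] and to Srochko [5].

The bare possibility that a step brings no strict improvement in a singular regime is not claimed here. To our recollection it is noted in [5], where it motivates a state regularization; see also [6]. We know of no earlier example of an open set of non-extremal controls passing the test, and of no bound on the size of such a set. Dykhta's feedback minimum principle [7] is a different condition, which includes the PMP, and our examples do not concern it.

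We borrow the equivalent control from sliding mode theory [8]. The norm-preserving motion in Sections 2.3 and 3.2 is Kato's adiabatic transport [9], combined in Section 3.2 with the shift of "Hilbert's hotel". The cycles are reminiscent of Powell's examples for coordinate descent [10].

### 1.3 Notations and conventions

| Symbol | Meaning |
|---|---|
| $I=[0,T]$ | Time horizon |
| $\mathcal U_r$, $\ \mathcal U=\mathcal U_1$ | The ball $\{h\in L^\infty(I):\lVert h\rVert_\infty\le r\}$ |
| $u\triangleright_t v$ | The control equal to $u$ on $[0,t)$ and to $v$ on $[t,T]$ |
| $\Phi^h_{s,t}$, $\ x^h$ | Flow and trajectory of the control $h$ |
| $\mathfrak L_g\varphi=\nabla\varphi\cdot g$ | Lie derivative |
| $\operatorname{Sign}$ | Set-valued sign, with $\operatorname{Sign}0=[-1,1]$ |

Continuity with respect to controls refers to the weak\* topology, in which $\mathcal U_r$ is compact and metrizable. The terms "open" and "nowhere dense" refer to the $L^\infty$ norm.

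A generalized control acts on a control-affine system only through its barycenter. Working in $\mathcal U$ therefore covers the generalized controls of [1].

## 2 Classical setup

**Assumption (A1).** The maps $f,g\colon I\times\mathbb R^n\to\mathbb R^n$ and $\ell\colon\mathbb R^n\to\mathbb R$ are $C^\infty$. All trajectories $x^h$, $h\in\mathcal U$, exist on $I$ and stay in a compact set $\mathcal K$.

We assume (A1) throughout this section. A cut-off outside a neighborhood of $\mathcal K$ gives the boundedness required in [1] and changes none of the quantities below.

### 2.1 Exact increment formula and feedback extremals

Let $\mathbf p^v_t\doteq\ell\circ\Phi^v_{t,T}$ be the super-adjoint of $v$. Evaluating at the point $x^u(t)$, put
$$
\sigma_t(u,v)\doteq\mathfrak L_{g_t}\mathbf p^v_t,\qquad
G_t(u,v)\doteq\mathfrak L_{g_t}^2\mathbf p^v_t,\qquad
B_t(u,v)\doteq\big(\mathfrak L_{\partial_tg_t}+[\mathfrak L_{f_t},\mathfrak L_{g_t}]\big)\mathbf p^v_t .
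$$
These functions depend on $(u,v)$ only through $u\triangleright_tv$. They are continuous on $I\times\mathcal U\times\mathcal U$, because the flow of a control-affine system and its spatial derivatives depend continuously on the control.

The transport equation $\partial_t\mathbf p^v=-(\mathfrak L_f+v\mathfrak L_g)\mathbf p^v$ gives the increment formula of [1, §2.3] and the derivative of $\sigma$:
$$
\mathcal I[u]-\mathcal I[v]=\int_I(u-v)\,\sigma_t(u,v)\,dt, \tag{2.1}
$$
$$
\frac{d}{dt}\sigma_t(u,v)=B_t(u,v)+(u-v)\,G_t(u,v)\quad\text{a.e.} \tag{2.2}
$$
Let $t<T$, and let $h^\pm$ equal $\pm\rho$ on $[t,t+\varepsilon]$ and $h$ elsewhere. Then (2.1) yields
$$
\sigma_t(h,h)=\lim_{\varepsilon\to0+}\frac{\mathcal I[h^+]-\mathcal I[h^-]}{2\rho\varepsilon}. \tag{2.3}
$$
The PMP for $v$ says that $v(t)\in-\operatorname{Sign}\sigma_t(v,v)$ a.e.

**Definition 2.1.** Let $u,v\in\mathcal U$.

1. The control $u$ is a *comparison control* for $v$ if $u(t)\in-\operatorname{Sign}\sigma_t(u,v)$ a.e. It is a *dual comparison control* if $u(t)\in-\operatorname{Sign}\sigma_t(v,u)$ a.e.
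2. The control $v$ is a *feedback extremal* if $\mathcal I[u]=\mathcal I[v]$ for every comparison control $u$. The ball $\mathcal U_r$ is *blind* if it consists of feedback extremals.
3. The control $v$ is a *complete feedback extremal* if the cost is constant along every finite chain $v=v^0,v^1,\dots,v^k$ in which each term is a primal or dual comparison control for the preceding one.

Comparison controls exist by Kakutani's theorem [1, §4.2.6]. For them, the integrand of (2.1) is nonpositive, so item 2 is exactly the conclusion of the feedback theorem in [1, §2.6]. The dual notion corresponds to (2.1) with $u$ and $v$ exchanged. The *descent method* repeatedly replaces a control by one of its comparison controls.

If $\|v\|_\infty<1$, the integrand is at most $-(1-\|v\|_\infty)|\sigma_t(u,v)|$. Hence, for a comparison control $u$,
$$
\mathcal I[u]=\mathcal I[v]\iff\sigma_t(u,v)\equiv0. \tag{2.4}
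$$

### 2.2 Sliding modes

**Lemma 2.2.** *Let $u$ be a comparison control for $v\in\mathcal U_r$, $r<1$. Then $|\sigma_t(u,v)|$ is nonincreasing on every interval where $|B_t(u,v)|<(1-r)G_t(u,v)$.*

**Proof.** Where $\sigma\neq0$, we have $u=-\operatorname{sign}\sigma$, and (2.2) gives $\frac d{dt}|\sigma|\le|B|-(1-r)G<0$. On the zero set of $\sigma$, this derivative vanishes a.e. ∎

**Corollary 2.3.** *Suppose that $r<1$ and $|B|<(1-r)G$ on $I\times\mathcal U\times\mathcal U_r$. Then $v\in\mathcal U_r$ is a feedback extremal if and only if $\sigma_0(v,v)=0$.*

This follows from (2.4), since $\sigma_0(u,v)=\sigma_0(v,v)$. The hypothesis persists under small smooth perturbations of the data. Under it, the feedback condition reduces to the PMP at the single moment $t=0$.

Our bound on the radius will use the following hypothesis. It says that sliding is of first order, so that the equivalent control $v-B/G$ is defined a.e. along it.

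**Assumption (A2).** For all $u,v\in\mathcal U$, the set $\{t\in I:\sigma_t(u,v)=G_t(u,v)=0\}$ has measure zero.

### 2.3 Quadratic costs. The harmonic oscillator

Let $H$ be a Hilbert space, $y_0\in H$ and $\gamma\in C^1(I;H)$. Consider
$$
\mathcal I[h]=\tfrac12\|y[h]\|^2,\qquad y[h]\doteq y_0+\int_Ih(t)\gamma_t\,dt. \tag{2.5}
$$
Formulas (2.1)–(2.4) hold with the continuous functions
$$
\sigma_t(u,v)=\langle\gamma_t,y[u\triangleright_tv]\rangle,\qquad B_t(u,v)=\langle\dot\gamma_t,y[u\triangleright_tv]\rangle,\qquad G_t=\|\gamma_t\|^2 .
$$

**Lemma 2.4.** *In (2.5), let $\gamma_t\neq0$ a.e.*

1. *Every control has at most one comparison control and at most one dual comparison control.*
2. *If $u,v\in\mathcal U$ satisfy $\sigma_t(u,v)\equiv0$ and $y[u]=-y[v]$, then each is the primal and the dual comparison control for the other. In particular, both are complete feedback extremals.*

**Proof.** For two comparison controls $u,u'$ of $v$, put $e(t)=\int_0^t(u-u')\gamma\,ds$. Since $\operatorname{Sign}$ is monotone,
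$$
\tfrac12\tfrac d{dt}\|e\|^2=(u-u')\big(\sigma_t(u,v)-\sigma_t(u',v)\big)\le0 .
$$
Thus $e\equiv0$ and $u=u'$. For dual comparison controls, take $e(t)=\int_t^T(u-u')\gamma\,ds$. Then $\|e\|$ is nondecreasing and vanishes at $T$.

Under the hypotheses of item 2, $y[u\triangleright_tv]+y[v\triangleright_tu]=y[u]+y[v]=0$. So $\sigma_t(v,u)\equiv0$ as well, and item 1 applies. ∎

Now consider
$$
\ddot x+x=u,\qquad x(0)=\dot x(0)=0,\qquad \mathcal I[u]=\tfrac12\big(x(\pi)^2+\dot x(\pi)^2\big).
$$
This cost has the form (2.5) with $T=\pi$, $y_0=0$ and $\gamma_t=(\cos t,\sin t)$. The problem is convex, so its Pontryagin extremals are exactly the controls of zero cost. Write $y[v]=(\alpha,\beta)$.

**Proposition 2.5.** *For this oscillator:*

1. *The control $v\equiv1$ is a global maximizer and a complete feedback extremal.*
2. *Every $v\in\mathcal U_{1/3}$ with $\alpha=0$ is a complete feedback extremal.*
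3. *From every $v\in\mathcal U_{1/5}$ with $0<\alpha<\beta$, the descent method enters, after one step, a cycle of period two with positive cost.*

**Proof.** Suppose that $\alpha=0$ and $u\doteq v-\beta\in\mathcal U$. Then
$$
y[u\triangleright_tv]=\beta(-\sin t,\cos t)\perp\gamma_t,\qquad y[u]=-y[v], \tag{2.6}
$$
so Lemma 2.4 applies. For every $h$,
$$
|y[h]|\le\|h\|_\infty\max_s\int_0^\pi|\cos(t-s)|\,dt=2\|h\|_\infty .
$$
This proves item 2. It also proves item 1, where $\alpha=0$, $\beta=2$ and $u\equiv-1$.

For item 3, note that
$$
\dot\sigma=B+u-v,\qquad\dot B=-\sigma,\qquad(\sigma_0,B_0)=(\alpha,\beta).
$$
Take $u=-1$ until $\sigma$ first vanishes, at a time $t_1$. On this arc $|y[u\triangleright_tv]|$ decreases, so $|B|\le2/5$ and $\dot\sigma\le-2/5$. Hence $t_1\le5\alpha/2\le1$, and $\kappa\doteq B_{t_1}\ge\beta-\alpha t_1>0$.

Continue with $u=v-\kappa$, which keeps $(\sigma,B)=(0,\kappa)$. This $u$ is the comparison control, and $y[u]=(0,-\kappa)$. Since $u+\kappa\in\mathcal U$, relation (2.6) applies to the pair $(u+\kappa,u)$. These two controls form the cycle. ∎

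### 2.4 Blind balls of radius less than 1/3

**Theorem 2.6.** *For every $r\in(0,1/3)$, there is $L\in C^\infty([0,1]\times\mathbb R)$, convex in $x$, with the following properties. The problem*
$$
\text{minimize }\int_0^1L(t,x)\,dt,\qquad\dot x=u,\quad x(0)=0,\quad|u|\le1,
$$
*written in Mayer form, satisfies (A1) and (A2). Its ball $\mathcal U_r$ is blind, and every $v\in\mathcal U_r$ violates the PMP at almost every time.*

**Proof.** **1. Construction.** Fix $c\in(r,1/3)$. Take $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. For a small $\varepsilon>0$, put
$$
\omega=t(1-t),\qquad b=e^{-1/\omega},\qquad\eta=\varepsilon\omega^2,\qquad\delta=\varepsilon\eta,\qquad\Lambda=b\eta .
$$
Define $L$ by $L(t,0)=0$ and
$$
L_x(t,x)=\Lambda'(t)+b(t)\,\chi\Big(\frac{x-ct}{\delta(t)}\Big).
$$
This function is convex in $x$. It extends smoothly by zero to $t=0$ and $t=1$, since $b$ decays faster than any power of $\omega$.

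Below, the constants in $O(\varepsilon)$ depend only on $r$ and $c$. For $t\in(0,1)$, let $J_t\doteq[t,t+2\eta(t)]\subset(0,1)$. On this interval, $|\omega(s)-\omega(t)|\le2\varepsilon\omega(t)^2$. Hence
$$
b(s)=(1+O(\varepsilon))\,b(t),\qquad\delta(s)=(1+O(\varepsilon))\,\delta(t)\qquad(s\in J_t). \tag{2.7}
$$
Also, $\Lambda'=\varepsilon b\,\omega'(1+2\omega)=O(\varepsilon)b$ and $\delta'=O(\varepsilon)$.

For $s\in[t,1)$, put $z(s)=x^{u\triangleright_tv}(s)-cs$ and $\varphi(s)=\chi(z(s)/\delta(s))$. Then
$$
\sigma_t=-\Lambda(t)+\int_t^1b\varphi\,ds,\qquad G_t=\int_t^1\frac b\delta\,\chi'\Big(\frac z\delta\Big)ds,\qquad B_t=-\Lambda'(t)-b(t)\varphi(t).
$$
By (2.7), we have two sign rules:
$$
\varphi\equiv0\ \Longrightarrow\ \sigma_t<0,\qquad\qquad\varphi=1\text{ on }[t,t+\tfrac32\eta(t)]\ \Longrightarrow\ \sigma_t>0. \tag{2.8}
$$
If $G_t=0$, then $z/\delta$ avoids $(0,1)$, so by continuity $\varphi\equiv0$ or $\varphi\equiv1$. In both cases $\sigma_t\ne0$. This proves (A2).

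**2. Zeros of $\sigma$.** From now on, let $v\in\mathcal U_r$. Then $-(c+r)\le\dot z\le-(c-r)$ on $[t,1]$. Since $0\le z/\delta\le1$ on the support of $\chi'$, for small $\varepsilon$ we get
$$
0\le-\dot\varphi\le\frac{c+r+O(\varepsilon)}{\delta}\,\chi'\Big(\frac z\delta\Big). \tag{2.9}
$$
Suppose that $\sigma_t=0$ at some $t\in(0,1)$. We claim that $\varphi$ falls from $1$ to $0$ on $J_t$.

If $\varphi(t)<1$, then $z(t)<\delta(t)$, and $\varphi$ vanishes from the time $t+\delta(t)/(c-r)$ on. Thus $\int_t^1b\varphi\,ds=O(\varepsilon)\Lambda(t)$, and $\sigma_t<0$.

If $\varphi(t+2\eta(t))>0$, then $z\ge(c-r)\eta(t)/2\ge\delta$ on $[t,t+\frac32\eta(t)]$, and $\sigma_t>0$ by (2.8). The claim follows.

Now (2.7) and (2.9) give
$$
G_t\ge\frac{1-O(\varepsilon)}{c+r}\,b(t),\qquad|B_t|\le(1+O(\varepsilon))\,b(t).
$$
Since $c+r<1-r$, we can fix $\varepsilon$ so that $|B_t|<(1-r)G_t$ at every zero of $\sigma$ in $(0,1)$.

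**3. Comparison controls.** Let $u$ be a comparison control for $v$. Suppose that $(t_0,t_1)$ is a component of $\{t\in(0,1):\sigma_t(u,v)\ne0\}$. Step 2 and Lemma 2.2 exclude $t_0>0$, so $t_0=0$. There are two cases.

- If $\sigma>0$ on $(0,t_1)$, then $u=-1$ there. For $t\in(0,t_1)$ we have $z(t)<0$, so $\varphi\equiv0$. This contradicts (2.8).
- If $\sigma<0$ on $(0,t_1)$, then $u=1$ there. For $t\in(0,t_1)$ we have $z\ge\frac23t-2\eta(t)\ge\delta$ on $J_t$, because $\eta(t)\le\varepsilon t$. This also contradicts (2.8).

Thus $\sigma_t(u,v)\equiv0$, and $v$ is a feedback extremal.

**4. The PMP.** For $u=v$ we have $z<0$ on $(0,1)$, so $\sigma_t(v,v)=-\Lambda(t)<0$. The PMP would require $v(t)=1$. ∎

### 2.5 An obstruction at the initial moment

The next lemma says that, at suitable small times, the past cannot compensate for the future. It is proved in Appendix A.1.

**Lemma 2.7.** *Let $0<\rho\le1$. Suppose that $\sigma$ does not vanish identically on $[0,t]\times\mathcal U_\rho\times\mathcal U_\rho$ for any $t>0$. Then there are $t_j\to0$, $S_j>0$ and $e\in\mathbb R^n$ such that*
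$$
\frac{\sigma_{t_j}(a,v)}{S_j}\ \longrightarrow\ \lambda[v]\doteq e\cdot\nabla\mathbf p^v_0(\mathrm x_0)\qquad\text{uniformly in }a,v\in\mathcal U_\rho,
$$
*and $\lambda$ does not vanish identically on $\mathcal U_\rho$.*

We call the data *analytic in the state* if $f,g,\ell$ extend continuously to $I\times\Omega$, and holomorphically in $x\in\Omega$, for a complex neighborhood $\Omega$ of $\mathcal K$.

**Theorem 2.8.** *Assume (A1), and let $\mathcal I$ be nonconstant on $\mathcal U$. Then there is a continuous functional $\lambda\not\equiv0$ on $\mathcal U$ that vanishes at every feedback extremal $v$ with $\|v\|_\infty<1$. In particular, $\mathcal U$ is not blind. If the data are analytic in the state, the feedback extremals are nowhere dense in $\mathcal U$.*

**Proof.** Let $\tau$ be the infimum of the times at which $\sigma_t\not\equiv0$ on $\mathcal U\times\mathcal U$. By (2.1), $\tau<T$, and the cost does not depend on the control on $[0,\tau]$. By (2.3), neither does $\sigma_t$ for $\tau\le t<T$.

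We may therefore restart the problem at time $\tau$, from the state reached by the zero control, and apply Lemma 2.7 with $\rho=1$. If $v$ is a feedback extremal with $\|v\|_\infty<1$, then $\sigma_t(u,v)\equiv0$ for some $u$, by (2.4). Hence $\lambda[v]=0$. By continuity, $\lambda$ is nonzero at some control of norm less than $1$, and this control fails the test.

In the analytic case, $s\mapsto\lambda[v+s(h-v)]$ is real-analytic on $[0,1]$ for all $v,h\in\mathcal U$, by analytic dependence of solutions on parameters. So the closed set $\{\lambda=0\}$ has empty interior in $\mathcal U$. The same holds for the sphere $\{\|v\|_\infty=1\}$. These two sets cover the feedback extremals. ∎

Thus the use of non-analytic data in Theorem 2.6 cannot be avoided.

### 2.6 Sharpness of the radius

The next lemma selects, in a blind ball, a control whose comparison control is small. Its proof, in Appendix A.2, uses only (2.1), (2.2) and the continuity of $\sigma,B,G$. It therefore applies also to (2.5) in any dimension.

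**Lemma 2.9.** *Let $\mathcal U_\rho$ be blind, with $0<\rho\le1/2$. For any $\tau\in I$ and $\bar v\in\mathcal U_\rho$, there are $u\in\mathcal U$ and $v\in\mathcal U_\rho$ such that $v=\bar v$ on $[\tau,T]$, $\sigma_t(u,v)\equiv0$, and*
$$
|u(t)|\le1-2\rho\qquad\text{for a.e. }t<\tau\text{ with }G_t(u,v)\neq0 .
$$

**Theorem 2.10.** *Under (A1) and (A2), the ball $\mathcal U_{1/3}$ is not blind.*

**Proof.** Put $\rho=1/3$. We first check the hypothesis of Lemma 2.7. Suppose that $\sigma\equiv0$ on $[0,t]\times\mathcal U_\rho\times\mathcal U_\rho$ for some $t>0$. Formula (2.2) with $u=v$ shows that $B_s(h,h)=0$ for $s\le t$ and $h\in\mathcal U_\rho$. Since $B_s(u,v)$ depends only on $u\triangleright_sv$, it vanishes on the same set as $\sigma$. Taking $u\equiv\rho$ and $v\equiv0$ in (2.2) now gives $G_s(u,v)=0$ on $[0,t]$, contrary to (A2).

Let $t_j$ and $\lambda$ be given by Lemma 2.7, and choose $\bar v\in\mathcal U_\rho$ with $\lambda[\bar v]\neq0$. Suppose that $\mathcal U_\rho$ is blind, and apply Lemma 2.9 with $\tau=t_j$. By (A2), the resulting control $u$ satisfies $|u|\le1-2\rho=\rho$ a.e. on $[0,t_j]$. So $a_j\doteq u\triangleright_{t_j}0$ belongs to $\mathcal U_\rho$, and $\sigma_{t_j}(a_j,\bar v)=0$. The uniform convergence in Lemma 2.7 gives $\lambda[\bar v]=0$, a contradiction. ∎

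## 3 Mean-field control setup

### 3.1 Linear ensembles

Let $\vartheta$ be a compactly supported probability measure on the space of pairs $(\xi,z)\in\mathbb R\times\mathbb R$. Let $\gamma_t(\xi)$ be smooth in $(t,\xi)$. By a *linear ensemble* we mean the problem
$$
\text{minimize }\ \tfrac12\int z^2\,d\mu_T,\qquad\partial_t\mu_t+\partial_z\big(u(t)\,\gamma_t(\xi)\,\mu_t\big)=0,\quad\mu_0=\vartheta,\quad|u|\le1 .
$$
After a cut-off, this is an instance of both the linear super-problem of [1, §2.2] and the mean-field problem of [1, §3].

The cost has the form (2.5), with $H=L^2(\vartheta)$ and $y_0(\xi,z)=z$. The adjoint is
$$
\mathbf p^v_t(\xi,z)=\tfrac12\Big(z+\int_t^Tv\gamma_s(\xi)\,ds\Big)^2 .
$$
The Hamiltonian minimized in [1] therefore equals
$$
\mathrm u\int\gamma_t\,\partial_z\mathbf p^v_t\,d\mu^u_t=\mathrm u\,\langle\gamma_t,y[u\triangleright_tv]\rangle .
$$
So Definition 2.1 again expresses the feedback condition of [1].

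### 3.2 Blind balls and cycles

**Theorem 3.1.** *Let $\vartheta$ be uniform on $[0,2\pi]\times\{0\}$.*

1. *For every $r\in(0,1/3)$, there is a linear ensemble for which $\mathcal U_r$ is blind.*
2. *For every $r\in(0,1/5)$, there is a linear ensemble for which every $v\in\mathcal U_r$ is a complete feedback extremal. If $v\in\mathcal U_r$ is not optimal, the descent method started at $v$ has period two.*

*In both cases, $\gamma$ is smooth in $(t,\xi)$, and is bounded and holomorphic in $\xi$ on a fixed strip around the real axis. The Pontryagin extremals are exactly the minimizers. They lie in a closed subspace of infinite codimension, and so are nowhere dense in $\mathcal U_r$.*

**Proof.** **1. Construction.** The functions $e_n(\xi)=\sqrt2\cos((n+1)\xi)$, $n\ge0$, are orthonormal in $H$. Put $I_n=[\frac1{n+2},\frac1{n+1}]$. On each $I_n$, let $\theta$ increase from $0$ to $\pi/2$ as an affine reparametrization of $\frac\pi2\chi|_{[0,1]}$, with $\chi$ as in Section 2.4.

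Fix $q\in(0,1)$. For $T=1$, set $\gamma_0=0$ and
$$
\gamma_t=q^n\dot\theta\,(\sin\theta\,e_n+\cos\theta\,e_{n+1}),\qquad t\in I_n .
$$
All derivatives of $\dot\theta$ vanish at the ends of $I_n$, and on $I_n$
$$
|\partial_t^k\gamma_t(\xi)|\le C_k(n+2)^{2k+2}q^ne^{(n+2)|\operatorname{Im}\xi|}.
$$
This gives the stated regularity on the strip $|\operatorname{Im}\xi|<\frac12\log(1/q)$. Also $\gamma_t\ne0$ for a.e. $t$, so Lemma 2.4 applies.

**2. Shifting the modes.** Let $v\in\mathcal U_r$, and write $y[v]=\sum_n c_ne_n$. Only $I_n$ and, for $n\ge1$, $I_{n-1}$ contribute to $c_n$. Hence $|c_n|\le r(q^n+q^{n-1})$. Define
$$
u\doteq v-q^{-n}c_n\quad\text{on }I_n .
$$
Then $\|u\|_\infty\le r(2+1/q)$. For $r<1/3$, we choose $q$ so close to $1$ that this bound is at most $1$.

The blocks $I_j$ with $j>n$ precede $I_n$, and each of them adds $-c_j(e_j+e_{j+1})$ to $y[v]$. For $t\in I_n$, integration therefore gives
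$$
y[u\triangleright_tv]=\sum_{j<n}c_je_j+c_n(\cos\theta\,e_n-\sin\theta\,e_{n+1})-\sum_{j>n}c_je_{j+1}. \tag{3.1}
$$
This vector is orthogonal to $\gamma_t$. So $u$ is the unique comparison control for $v$, and it has the same cost. Item 1 follows.

**3. Shifting them back.** For item 2, take $T=2$. Extend $\gamma$ by $\gamma_2=0$ and
$$
\gamma_{2-t}=q^n\dot\theta(t)\,\big(\sin\theta(t)\,e_n-\cos\theta(t)\,e_{n+1}\big),\qquad t\in I_n .
$$
The regularity is unchanged. The coefficients of $y[v]$ now satisfy $|c_n|\le2r(q^n+q^{n-1})$. Put $u\doteq v-q^{-n}c_n$ on $I_n\cup(2-I_n)$. Then $\|u\|_\infty\le r(3+2/q)$, which is at most $1$ if $r<1/5$ and $q$ is close to $1$.

Formula (3.1) still holds on $(0,1]$, and at time $1$ it gives $-\sum_jc_je_{j+1}$. The block $2-I_j$ adds $-c_j(e_j-e_{j+1})$. So, for $t\in I_n$ and $\theta=\theta(t)$,
$$
y[u\triangleright_{2-t}v]=-\sum_{j<n}c_je_j-c_n(\cos\theta\,e_n+\sin\theta\,e_{n+1})-\sum_{j>n}c_je_{j+1}.
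$$
This vector is orthogonal to $\gamma_{2-t}$. Letting $t\to0$ gives $y[u]=-y[v]$. Lemma 2.4 now proves item 2, since $u\ne v$ whenever $y[v]\ne0$.

**4. Pontryagin extremals.** Here $y_0=0$, so the PMP gives
$$
\|y[v]\|^2=\int_Iv\,\sigma_t(v,v)\,dt\le0 .
$$
Conversely, every control with $y[v]=0$ is a minimizer. The linear map $v\mapsto y[v]$ has infinite rank, because it sends the indicator of $I_n$ to $q^n(e_n+e_{n+1})$. ∎

If $\vartheta$ is replaced by a finitely supported measure, these ensembles become ordinary problems that are analytic in the state. By Theorem 2.8, every such particle approximation with a nonconstant cost has a nowhere dense set of feedback extremals. The blind ball appears only in the mean-field limit.

### 3.3 Sharpness of the radius

**Theorem 3.2.** *If $\mathcal U_{1/3}$ is blind for a problem of the form (2.5), then $\gamma\equiv0$ in $H$, and the cost is constant. In particular, this holds for every linear ensemble.*

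**Proof.** Put $K(t,s)=\langle\gamma_t,\gamma_s\rangle$, and fix $\tau\in I$. Since $G_t=\|\gamma_t\|^2$, the values of a control on $\{G=0\}$ do not affect $y$. Lemma 2.9 thus provides, for each $\bar v\in\mathcal U_{1/3}$, a control $a\in\mathcal U_{1/3}$ with
$$
\langle\gamma_\tau,y_0\rangle+\int_0^\tau K(\tau,s)a(s)\,ds+\int_\tau^TK(\tau,s)\bar v(s)\,ds=0 .
$$
Take $\bar v=\pm\frac13\operatorname{sign}K(\tau,\cdot)$ and subtract the two identities. This gives
$$
\int_\tau^T|K(\tau,s)|\,ds\le\int_0^\tau|K(\tau,s)|\,ds .
$$
Integrate over $\tau\in[0,t]$. By the symmetry of $K$, the two triangles inside $[0,t]^2$ cancel, leaving
$$
\int_0^t\!\!\int_t^T|K(\tau,s)|\,ds\,d\tau\le0 .
$$
By continuity, $\|\gamma_t\|^2=K(t,t)=0$ for all $t\in(0,T)$. ∎

**Remark 3.3.** A weaker bound needs neither finite dimension nor a quadratic cost. Consider any problem for which (2.1), (2.2) and (A2) hold, with $\sigma_t,B_t,G_t$ continuous functions of $(t,u\triangleright_tv)$. Then $\mathcal U_{1/2}$ is not blind.

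Otherwise, Lemma 2.9 would give $\sigma_\tau(0,\bar v)=0$ for all $\tau$ and all $\bar v\in\mathcal U_{1/2}$. By (2.1), the cost would be constant on $\mathcal U_{1/2}$, and by (2.3), $\sigma$ would vanish there. This contradicts (A2), as in the proof of Theorem 2.10.

## 4 Conclusions

### 4.1 Summary and limitations

The feedback condition of [1] does not imply the PMP and is not sufficient in convex problems. Iterating it, or adding its dual, does not change this. With one input, it can accept a whole ball of radius $r$ exactly when $r<1/3$. This holds both for smooth ordinary problems with first-order sliding and for linear ensembles with a nonconstant cost.

Our results concern the condition as stated in [1]. They do not limit its ability to discard Pontryagin extremals. They show that the PMP has to be imposed separately.

### 4.2 Numerical algorithms

The absence of a cost decrease is not a valid stopping criterion for the exact descent method. Proposition 2.5 gives an open set of initial controls from which the method never approaches the optimum of a harmonic oscillator. In Theorem 3.1(2), this happens for every non-optimal initial control in a ball. These statements do not cover schemes with a control-energy penalty, as in [3], or with a fixed sampling step.

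### 4.3 Generalizations

We do not know whether (A2) can be dropped from Theorem 2.10, or whether $1/5$ is optimal for complete feedback extremals. For nonlinear mean-field problems satisfying the hypotheses of Remark 3.3, we have only located the threshold between $1/3$ and $1/2$. The case of several inputs remains open.

## Appendix A. Proofs related to Section 2

### A.1 Proof of Lemma 2.7

All controls in this proof belong to $\mathcal U_\rho$. Put $\pi[h]\doteq\nabla\mathbf p^h_0(\mathrm x_0)$. Let $E\subset\mathbb R^n$ be the span of the vectors $\pi[h]$, and let $P_E$ be the orthogonal projection onto $E$. Define
$$
X_t[a]\doteq\big(D\Phi^a_{0,t}(\mathrm x_0)\big)^{-1}g_t(x^a(t)),\qquad S(t)\doteq\max_{s\le t,\ a\in\mathcal U_\rho}|P_EX_s[a]| .
$$
Since $\mathbf p_0^{a\triangleright_tv}=\mathbf p^v_t\circ\Phi^a_{0,t}$, the chain rule gives
$$
\sigma_t(a,v)=\pi[a\triangleright_tv]\cdot X_t[a]=\pi[a\triangleright_tv]\cdot P_EX_t[a]. \tag{A.1}
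$$
By hypothesis, $S(t)>0$ for all $t>0$.

**1.** Let $\Pi_t[h]$ be the gradient of $\sigma_t(h,h)$ with respect to the initial state. It is continuous in $(t,h)$, and hence bounded. Differentiating (2.1) with respect to the initial state yields
$$
\pi[h']-\pi[h]=\int_I(h'-h)\,\Pi_s[h'\triangleright_sh]\,ds. \tag{A.2}
$$
Apply (A.2) to the controls $h^\pm$ from (2.3), divide by $2\rho\varepsilon$, and let $\varepsilon\to0$. The left-hand side lies in $E$, so $\Pi_t[h]\in E$ for all $t<T$ and $h\in\mathcal U_\rho$.

Formula (A.2) also gives $|\pi[a\triangleright_tv]-\pi[v]|\le Ct$. Together with (A.1), this implies
$$
\big|\sigma_t(a,v)-\pi[v]\cdot P_EX_t[a]\big|\le Ct\,S(t). \tag{A.3}
$$

**2.** Fix $t<T$ and $v$. Consider the problem on $[0,t]$ with the terminal cost $\mathfrak L_{g_t}\mathbf p^v_t$. Its cost at a control $a$ is $\sigma_t(a,v)$. For this problem, (2.1) and the first equality in (A.1) give
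$$
\sigma_t(a,v)-\sigma_t(a',v)=\int_0^t(a-a')\;\Pi_t\big[(a\triangleright_sa')\triangleright_tv\big]\cdot X_s[a]\,ds .
$$
By step 1, we may replace $X_s[a]$ by $P_EX_s[a]$. The right-hand side is therefore at most $Ct\,S(t)$ in absolute value. Combining this with (A.3), we obtain
$$
\big|\sigma_t(a,v)-\pi[v]\cdot P_EX_t[a']\big|\le C't\,S(t)\qquad\text{for all }a,a',v\in\mathcal U_\rho. \tag{A.4}
$$

**3.** For large $j$, put $S_j=S(1/j)$. Choose $t_j\in[0,1/j]$ and $a_j\in\mathcal U_\rho$ with $|P_EX_{t_j}[a_j]|=S_j$. Since $E$ is finite-dimensional, a subsequence of $P_EX_{t_j}[a_j]/S_j$ converges to a unit vector $e\in E$.

Now use (A.4) with $t=t_j$ and $a'=a_j$, and divide by $S_j$. This gives the asserted uniform convergence. The functional $\lambda[v]=e\cdot\pi[v]$ is not identically zero, because the vectors $\pi[v]$ span $E$. ∎

### A.2 Proof of Lemma 2.9

For $\tau=0$, take $v=\bar v$ and any comparison control. Assume from now on that $\tau>0$.

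**1.** For $N\ge3$, divide $[0,\tau]$ into $N$ equal cells. Split the $k$-th cell into two *test intervals* $T_k^\pm$, each of length $\tau/N^2$, and a *main interval* $M_k$. For $\alpha\in[-\rho,\rho]^N$, define $v^\alpha\in\mathcal U_\rho$ by
$$
v^\alpha=\alpha_k\ \text{ on }M_k,\qquad v^\alpha=\pm\rho\ \text{ on }T_k^\pm,\qquad v^\alpha=\bar v\ \text{ on }[\tau,T].
$$
To each pair $(u,\alpha)\in\mathcal U\times[-\rho,\rho]^N$, assign the set of pairs $(u',\alpha')$ such that
$$
u'(t)\in-\operatorname{Sign}\sigma_t(u,v^\alpha)\ \text{ a.e.},\qquad\alpha_k'\in-\rho\operatorname{Sign}\int_{M_k}u\,dt\quad(1\le k\le N).
$$
These sets are nonempty and convex. The first relation says that $u'$ minimizes $\int_Iu'\sigma_t(u,v^\alpha)\,dt$ over $\mathcal U$. This integral is jointly continuous in $(u',u,\alpha)$, so the assignment has a closed graph.

By the Kakutani–Fan–Glicksberg theorem [11], a closed-graph map of a nonempty compact convex subset of a Hausdorff locally convex space into its nonempty convex subsets has a fixed point. Denote one by $(u^N,\alpha^N)$, and put $v^N=v^{\alpha^N}$. Then $u^N$ is a comparison control for $v^N$. Since $\mathcal U_\rho$ is blind, (2.4) gives $\sigma_t(u^N,v^N)\equiv0$.

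**2.** Pass to a subsequence along which $(u^N,v^N)\to(u,v)$. The functions $\sigma,B,G$, evaluated at $(u^N,v^N)$, converge uniformly in $t$. Hence $\sigma_t(u,v)\equiv0$, and $v=\bar v$ on $[\tau,T]$.

Let $J\subset(0,\tau)$ be a nondegenerate compact interval on which $G_t(u,v)\neq0$. For large $N$, formula (2.2) gives
$$
u^N-v^N=w^N\doteq-\frac{B_t(u^N,v^N)}{G_t(u^N,v^N)}\qquad\text{a.e. on }J .
$$
The functions $w^N$ are continuous and converge uniformly on $J$ to a continuous function $w$.

Since $|u^N|\le1$, we have $w^N\le1-\rho$ on each $T_k^+\subset J$, and $w^N\ge-(1-\rho)$ on each $T_k^-\subset J$. Both families become dense in $J$. Therefore $|w|\le1-\rho$ on $J$.

**3.** Let $m_k$ be the mean of $u^N$ over a main interval $M_k\subset J$. If $m_k>0$, then $\alpha^N_k=-\rho$, and so
$$
m_k\le-\rho+\max_Jw^N\le1-2\rho+o(1).
$$
The case $m_k<0$ is symmetric. Thus $|m_k|\le1-2\rho+o(1)$, uniformly in $k$.

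The test intervals have total length $2\tau/N$. Passing to the limit, we get
$$
\Big|\int_{J'}u\,dt\Big|\le(1-2\rho)|J'|
$$
for every interval $J'\subset J$. Hence $|u|\le1-2\rho$ a.e. on $J$. Countably many such intervals $J$ cover the open set $\{t\in(0,\tau):G_t(u,v)\ne0\}$. ∎

## References

[1] N. Pogodaev, M. Staritsyn, Super-duality and necessary optimality conditions of order "infinity" in optimal control theory. arXiv:2502.01274 (2025).

[2] N. I. Pogodaev, M. V. Staritsyn, Exact formulae for the increment of the objective functional and necessary optimality conditions, alternative to Pontryagin's maximum principle. Sbornik: Mathematics 215(6), 790–822 (2024).

[3] R. Chertovskih, N. Pogodaev, M. Staritsyn, A. P. Aguiar, Indirect methods in optimal control on Banach spaces. arXiv:2512.10831 (2025).

[4] V. F. Krotov, I. N. Feldman, An iterative method for solving optimal-control problems. Engineering Cybernetics 21, 123–130 (1983).

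[5] V. A. Srochko, Iterative Methods for Solving Optimal Control Problems. Fizmatlit, Moscow (2000). In Russian.

[6] O. V. Morzhin, Nonlocal improving controls of nonlinear discrete systems. Program Systems: Theory and Applications 1(1), 21–44 (2010). In Russian.

[7] V. A. Dykhta, Positional strengthenings of the maximum principle and sufficient optimality conditions. Trudy Inst. Mat. i Mekh. UrO RAN 21(2), 73–86 (2015). In Russian.

[8] V. I. Utkin, Sliding Modes in Control and Optimization. Springer, Berlin (1992).

[9] T. Kato, On the adiabatic theorem of quantum mechanics. J. Phys. Soc. Japan 5, 435–439 (1950).

[10] M. J. D. Powell, On search directions for minimization algorithms. Math. Programming 4, 193–201 (1973).

[11] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Amer. Math. Soc. 3, 170–174 (1952).
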